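# Convergence Implies Linear Convergence for Variance-Reduced Methods without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced stochastic gradient methods converge linearly on many problems that are not strongly convex. The usual proof has two ingredients. One is a quadratic growth condition on the problem, called the Semi-Strongly Convex (SSC) inequality. The other is a descent inequality, which must be found separately for each algorithm and is often known only for small step sizes. We show that the second ingredient is automatic. We treat variance reduction as a symmetry and study time-homogeneous, finite-memory first-order methods that have it, including biased, shuffled and adaptive ones. If such a method converges almost surely on SSC problems, with no rate assumed, then it converges linearly on them. If it converges in expectation on all convex problems, then it satisfies a sufficient descent inequality and needs $O((1+L/\beta)\log(1/\epsilon))$ iterations under SSC with constant $\beta$. For methods such as SVRG, SAGA, SAG and SARAH, the bound becomes $(C+2/(\eta\beta))\log(1/\epsilon)$ at every step size $\eta$ for which this convergence holds. The constants do not depend on the dimension, and the iterates are not assumed to be bounded.

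## 1 Introduction

Many learning problems minimize an average of smooth convex losses plus a convex regularizer. Variance-reduced methods such as SAG [2], SVRG [3, 4], SAGA [5] and SARAH [6] solve them with cheap iterations, and converge linearly when the objective is strongly convex. Common objectives, including the Lasso, are not. Gong and Ye [1] showed that Prox-SVRG still converges linearly on a class of polyhedral problems, by proving an SSC inequality for that class. They observed that the inequality does not refer to any algorithm, and suggested that it should serve other algorithms too.

Later work clarified which problems have this growth property and applied it to many methods [8, 9, 10, 11]. There are also general frameworks, based on feasible descent [7], sufficient decrease [12] or variance recursions [13], and computer searches for Lyapunov functions [15]. Each of these starts from a quantitative inequality about the algorithm, and says nothing when no such inequality is known. This leaves a basic question: can a variance-reduced method converge and yet fail to converge linearly under SSC, or have a worse dependence on the SSC constant than gradient descent?

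We show that neither can happen, for a class of methods defined only by symmetry and closedness. Theorem 1 turns almost sure convergence into linear convergence. Theorem 2 shows that a method that never stalls on convex problems satisfies a sufficient descent inequality, and hence has the rates of the proximal gradient method. Theorem 3 makes the dependence on the SSC constant explicit. The remaining constants come from compactness and depend on the method and on the number $n$ of components. Where an explicit analysis exists, it therefore says more about $n$.

The closest earlier results concern a single homogeneous map in finite dimensions, for which convergence implies exponential convergence [17]. Yang and Yuan [16] recently used this principle for Barzilai–Borwein methods on quadratics, and noted that it fails for a single map in infinite dimensions. For linear stochastic systems, the link between almost sure stability and small moments is classical [22]. We apply compactness to the whole class of convex problems, and for Theorem 2 we normalize by the residual, which removes the condition number from the argument. We also borrow Zangwill's closed algorithmic maps [18] and the use of ultraproducts to obtain uniform bounds [21].

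## 2 Linear Convergence of Convergent Methods

We describe the problems, then the methods, and then state the results. Proofs are in Section 3.

### 2.1 Problems and the SSC Inequality

On a real Hilbert space $H$, consider
$$\min_{w\in H}\ F(w)=f(w)+r(w),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}$$
The numbers $n$ and $L_1,\dots,L_n>0$ are fixed throughout, and $L=\max_iL_i$. A *problem* is any instance of (1) satisfying the following assumption.

**A1.** Each $f_i$ is convex with $L_i$-Lipschitz gradient, and $r$ is proper, closed and convex.

Constraints are included through $r$. Write $F^\star=\inf F$, let $\mathcal W^\star$ be the possibly empty set of minimizers, and put $G(x)=(\nabla f_1(x),\dots,\nabla f_n(x))$. We use the standard bound [4]
$$\|G(x)-G(u)\|^2\le 2nL\,(F(x)-F^\star),\qquad u\in\mathcal W^\star. \tag{2}$$

**Definition 1.** Let $\beta>0$ and $0<M\le\infty$. A problem is *$(\beta,M)$-SSC* if $\mathcal W^\star\ne\emptyset$ and
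$$F(x)-F^\star\ge\frac\beta2\operatorname{dist}(x,\mathcal W^\star)^2\quad\text{whenever }F(x)-F^\star\le M.$$

**Example 1.** The problems of [1] have a loss $h(Xw)+q^Tw$, with $h$ strongly convex on compact sets, and a polyhedral constraint or regularizer. Since $Xw$ is bounded on sublevel sets of $F$, Lemmas 1 and 2 of [1] give a constant $\beta$ for every finite $M$. For a compact constraint set one can take $M=\infty$. See [10, 11] for non-polyhedral examples.

### 2.2 Methods, Assumptions and Examples

A *state* consists of an iterate $w\in H$, a memory $z\in H^\ell$, and a mode $s$ in a compact metric space. The mode holds counters and step sizes.

A *program* maps $(w,z)$ to $(w',z')$ by a finite list of oracle calls. Each call evaluates $\nabla f_i$, $\operatorname{prox}_{\gamma f_i}$ or $\operatorname{prox}_{\gamma r}$ at a linear combination of $w$, the entries of $z$, and earlier answers. The outputs are also such linear combinations. A set of programs is *compact* if it is closed, the number of calls and all coefficients are bounded, and the parameters $\gamma$ lie in a compact subset of $(0,\infty)$.

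For $a\in H$ and $b\in H^n$ with mean $\bar b$, consider the substitution
$$f_i(x)\mapsto f_i(x-a)+\langle b_i,x\rangle,\qquad r(x)\mapsto r(x-a)-\langle\bar b,x\rangle,\qquad (w,z)\mapsto(w+a,\ z+Kb). \tag{3}$$
Here $K$ is a fixed $\ell\times n$ matrix belonging to the method. The substitution translates $F$ and moves linear terms between its components.

**A2 (variance reduction).** Every program of the method commutes with (3).

Plain stochastic gradient descent violates A2, because the $b_i$ change its noise. Control variates remove this dependence.

For a state, let $\hat w=\operatorname{prox}_{F/L}(w)$. Define its *residual* $N$, *merit* $V$ and *gap* $\Delta$ by
$$N^2=\|w-\hat w\|^2+\|z-KG(\hat w)\|^2,\qquad V=F(\hat w)+\frac L2N^2,\qquad \Delta=V-F^\star. \tag{4}$$
The method does not compute these quantities. By (2), $\Delta\to0$ whenever $F(w)\to F^\star$ and $z\to KG(u)$ for a minimizer $u$. Conversely, Lemma 1 shows that $\Delta$ controls step lengths and objective values.

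To *center* a problem and a state, apply (3) with $a=-\hat w$ and $b=-G(\hat w)$, and subtract constants. This gives
$$f_i(0)=r(0)=0,\qquad \nabla f_i(0)=0,\qquad Lw\in\partial r(0),\qquad N^2=\|w\|^2+\|z\|^2. \tag{5}$$

Each iteration draws an independent seed $\omega$ from a fixed distribution with finite support $\Omega$. The choice of program may also depend on tests, as in a line search. To describe this, execute a program $\pi$ on the centered data. Its *record* $\Gamma$ lists the inner products among $w$, the entries of $z$ and the answers, together with the values of all $f_i$ at the call points.

**A3 (closedness and scale invariance).** The method is a closed set $\mathcal R$ of tuples $(s,\omega,\pi,s',\Gamma)$, with $\pi$ in a compact set of programs. The set $\mathcal R$ is invariant under $\Gamma\mapsto\lambda\Gamma$ for $\lambda>0$. An iteration may use any program $\pi$ and next mode $s'$ whose tuple lies in $\mathcal R$.

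A *run* assigns a state to every finite word of seeds, starting from an arbitrary state and using allowed iterations. In a *$\delta$-run*, each output $(w',z')$ may also be perturbed by a vector of norm at most $\delta N$. We write $w_k,N_k,V_k,\Delta_k$ for the values after $k$ random seeds. The part of a $\delta$-run following any word is again a $\delta$-run.

**Example 2.** The following methods satisfy A2 and A3 at every fixed step size. We count iterations, so cached gradients may be regarded as recomputed.

- Prox-SVRG, with an epoch as one iteration. For its last-iterate and loopless forms, one may instead take an inner step as an iteration, with $z=\tilde w-w$ and $K=0$.
- Proximal SAG and SAGA, with $z$ the gradient table and $K=I$.
- Proximal SARAH, with $z=v-\nabla f(w)$ for its estimator $v$, and $K=0$.
- For $n=1$, proximal gradient with constant momentum, and Douglas–Rachford splitting.

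Importance sampling, cyclic order, random reshuffling and bounded delays fit into the seed, mode and memory. Backtracking over a finite grid of step sizes is also covered, provided ties in the test may be broken either way.

### 2.3 Main Results

Assume A1–A3. Unless stated otherwise, constants depend only on the method, $n$ and the $L_i$.

**Theorem 1.** *Fix $\beta>0$. Suppose that $\Delta_k\to0$ almost surely in every run on every $(\beta,\infty)$-SSC problem. Then there are $\alpha\in(0,1]$, $\rho<1$ and $C$, depending also on $\beta$, such that all these runs satisfy*
$$\mathbb E\,\Delta_k^\alpha\le C\rho^k\Delta_0^\alpha. \tag{6}$$
*If instead $\mathbb E\Delta_k\to0$ in all these runs, then (6) holds with $\alpha=1$.*

*In either case there is $\rho_1<1$ with the following property. In every run on a $(\beta,M)$-SSC problem, for any $M>0$, we have $\Delta_k=O(\rho_1^k)$ almost surely on the event $\{\Delta_k\to0\}$.*

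To control the dependence on $\beta$, we use all convex problems, including those without minimizers. We say that a method *never stalls* if every run with $N_0>0$, on every problem, has $\mathbb EV_k<V_0$ for some $k$. This holds in particular if $\mathbb EV_k\to\inf F$ in every run.

**Theorem 2.** *If the method never stalls, there are positive constants $T,c,\delta,C$ such that every $\delta$-run satisfies the following.*

*(a) On every problem,*
$$\min_{1\le k\le T}\mathbb EV_k\le V_0-cLN_0^2. \tag{7}$$

*(b) On every $(\beta,\infty)$-SSC problem,*
$$\mathbb E\Delta_k\le C\exp\Big(-\frac{k}{C(1+L/\beta)}\Big)\Delta_0.$$

*(c) Let $0<\epsilon<\Delta_0$ and $\tau=\min\{k:\Delta_k\le\epsilon\}$. On every $(\beta,\Delta_0)$-SSC problem,*
$$\mathbb E\tau\le C\Big(1+\frac L\beta\Big)\Big(1+\log\frac{\Delta_0}\epsilon\Big),\qquad \mathbb E\sup_{k\ge\tau}\Delta_k\le C\epsilon.$$
*Without SSC, if $\{F\le F^\star+\Delta_0\}$ lies within distance $R$ of $\mathcal W^\star\neq\emptyset$, then*
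$$\mathbb E\tau\le C\Big(1+\log\frac{\Delta_0}{\epsilon}+\frac{LR^2}{\epsilon}\Big).$$

Conversely, (7) implies that the method never stalls. Part (c) needs SSC only on the initial sublevel set, although the iterates may leave that set.

For the last theorem we assume that the gradient estimator is unbiased up to a telescoping term.

**B1.** There are $\eta>0$ and a row vector $P\in\mathbb R^{1\times\ell}$ such that, in every run on every problem, each new iterate is the answer to a call
$$w'=\operatorname{prox}_{\eta r}(w-\eta v),\qquad\text{where}\quad \mathbb E_\omega\big[v+P(z'-z)\big]=\nabla f(w).$$

With independent uniform sampling, B1 holds with $P=0$ for SAGA and for last-iterate and loopless SVRG. It holds for SAG with $Pz=(n-1)\bar z$. For SARAH with reset probability $p$, it holds with $P=1/p$.

**Theorem 3.** *Suppose that the method never stalls and satisfies B1. Then every run on a problem with a minimizer satisfies*
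$$\sum_{k\ge0}\mathbb E\Delta_k\le\frac{\operatorname{dist}(w_0,\mathcal W^\star)^2}{\eta}+C\Delta_0, \tag{8}$$
*and $\mathbb E\Delta_k$ is at most $C/(k+1)$ times the right side. On every $(\beta,\infty)$-SSC problem,*
$$\mathbb E\Delta_k\le C\exp\Big(-\frac{k}{C+2/(\eta\beta)}\Big)\Delta_0. \tag{9}$$

Thus, at each step size, one of these methods either stalls on some convex problem or has the rate (9). This rate has the additive form $n+L/\beta$ of [1], with $C$ in place of $n$. For $P=0$, the term $2/(\eta\beta)$ is sharp within a factor of four as $\beta\to0$: taking $f_i(w)=\beta\|w\|^2/2$ and $r=0$ gives $\mathbb Ew_k=(1-\eta\beta)^kw_0$.

**Remark 1.** If a convergence hypothesis is known only for $H=\mathbb R^d$, the corresponding theorem holds in $\mathbb R^d$, with constants that may depend on $d$. The proofs are unchanged, because an ultrapower of $\mathbb R^d$ is $\mathbb R^d$.

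**Remark 2.** Both parts of A3 matter. Gradient descent with steps $1/(L(k+1))$ violates closedness, and with steps $\min\{1,\|\nabla f(w)\|\}/L$ it violates scale invariance. Both converge only sublinearly on $f(w)=Lw^2/4$. Nor does convergence for strongly convex $f$ suffice as a hypothesis. Peaceman–Rachford splitting converges linearly in that case, but its state oscillates forever when $f=0$ and $r$ is the indicator of a point.

**Remark 3.** Suppose there are finitely many modes and the program is determined by the mode and the seed. The merits in the first $T$ iterations, and $N_0^2$, are then linear in finitely many inner products and function values. By convex interpolation [14], the best $c$ in (7) for exact runs is found by semidefinite programming. Theorem 2 shows that this search is complete: it succeeds for some $T$ whenever the method never stalls.

## 3 Technical Proof

Dividing the objective by $L$ and rescaling the coefficients, we take $L=1$. Runs are preserved by (3), which leaves $N$ and $\Delta$ unchanged and preserves differences of $V$. They are also preserved by the scaling
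$$f_i(x)\mapsto\lambda^2f_i(x/\lambda),\qquad r(x)\mapsto\lambda^2r(x/\lambda),\qquad (w,z)\mapsto\lambda(w,z).$$
This multiplies $N^2,V,\Delta$ and $M$ by $\lambda^2$ and leaves $\beta$ unchanged. The same statements hold for $\delta$-runs.

### 3.1 Compactness of Runs

**Lemma 1.** *There is $B\ge2$ such that every iteration of a $1$-run satisfies*
$$\|w'-w\|+\|z'-z\|+N'\le BN,\qquad |V'-V|\le BN^2,\qquad \Delta'\le B\Delta.$$
*On the centered data, all call points and answers have norm at most $BN$. If $w'$ is computed as a convex combination of answers of proximal calls to $r$, then $F(w')\le V+BN^2$.*

**Proof.** Center the data. By (5) and nonexpansiveness of proximal maps,
$$\|\nabla f_i(y)\|\le\|y\|,\qquad \|\operatorname{prox}_{\gamma f_i}(y)\|\le\|y\|,\qquad \|\operatorname{prox}_{\gamma r}(y)\|\le\|y-\gamma w\|.$$
Induction over the calls bounds every call point, answer and output by $O(N)$. Since $\hat w=0$, we have $\|\hat w'\|\le\|w'-w\|$, so $N'=O(N)$. Convexity gives
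$$\langle w,\hat w'\rangle\le F(\hat w')\le\langle w'-\hat w',\hat w'\rangle.$$
Hence $|V'-V|=O(N^2)$, and the bound on $\Delta'$ follows from $N^2\le2\Delta$.

An answer $y$ of a proximal call to $r$ has a subgradient $g\in\partial r(y)$ of norm $O(N)$. Thus $F(y)\le\|y\|^2/2+\langle g,y\rangle=O(N^2)$, and convexity gives the last claim. ∎

Fix a free ultrafilter $\mathcal U$ on the positive integers. Every sequence in a compact metric space has a limit along $\mathcal U$, which agrees with the ordinary limit when that exists.

**Lemma 2.** *For each $j$, take a $\delta_j$-run on a problem $F^j$, with centered initial data. Suppose that $\delta_j\le1$, $\delta_j\to0$ and $\sup_jN_0^j<\infty$. Then there are a problem and an exact run on it such that, for every word $\sigma$,*
$$N(\sigma)=\lim_{\mathcal U}N^j(\sigma),\qquad V(\sigma)=\lim_{\mathcal U}V^j(\sigma).$$
*Suppose also that $F^j$ is $(\beta,M_j)$-SSC, $M_j\to\infty$ and $\sup_j\Delta_0^j<\infty$. Then the limit problem is $(\beta,\infty)$-SSC and $\Delta(\sigma)=\lim_{\mathcal U}\Delta^j(\sigma)$.*

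**Proof.** Let $H$ be the space of bounded sequences $(x_j)$, $x_j\in H_j$, with inner product $\lim_{\mathcal U}\langle x_j,y_j\rangle$, modulo sequences of norm zero. This ultraproduct is a Hilbert space [20]. Write $[x_j]$ for its elements.

*The limit problem.* By (5), the $f_i^j$ are uniformly bounded and Lipschitz on bounded sets. So $f_i([x_j])=\lim_{\mathcal U}f_i^j(x_j)$ is well defined. The inequalities
$$0\le f_i^j(y)-f_i^j(x)-\langle\nabla f_i^j(x),y-x\rangle\le\tfrac{L_i}2\|y-x\|^2$$
pass to the limit. Hence $f_i$ satisfies A1, with $\nabla f_i([x_j])=[\nabla f_i^j(x_j)]$.

Call $(y_j,g_j)$ *admissible* if both sequences are bounded and $g_j\in\partial r^j(y_j)$. The pair $(0,w_0^j)$ is admissible. For any admissible pair, $r^j(y_j)$ is bounded, since it lies between $\langle w_0^j,y_j\rangle$ and $\langle g_j,y_j\rangle$. Define
$$r(x)=\sup_{\text{admissible}}\Big\{\lim_{\mathcal U}r^j(y_j)+\langle[g_j],x-[y_j]\rangle\Big\}.$$
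This function is closed and convex. Passing to the limit in the subgradient inequality between two admissible pairs shows that, for every admissible pair,
$$r([y_j])=\lim_{\mathcal U}r^j(y_j),\qquad [g_j]\in\partial r([y_j]). \tag{10}$$
In particular, $r$ is proper.

*The limit run.* Let $x_j$ be bounded, and let $\gamma_j$ lie in a compact subset of $(0,\infty)$, with limit $\gamma$ along $\mathcal U$. The points $y_j=\operatorname{prox}_{\gamma_jr^j}(x_j)$ are bounded, so $(y_j,(x_j-y_j)/\gamma_j)$ is admissible. By (10), $[y_j]=\operatorname{prox}_{\gamma r}([x_j])$. The same argument applies to the proximal maps of $f_i$ and $F$, and shows that the values of $F^j$ at its proximal points converge to the corresponding value of $F$.

By Lemma 1, the vectors $(w^j(\sigma),z^j(\sigma))$ are bounded for each word $\sigma$. Use their classes as the new states, and take limits of modes and programs along $\mathcal U$. All call points, answers, points $\hat w$, residuals, merits and records then pass to the limit. The perturbations vanish and $\mathcal R$ is closed, so the result is an exact run.

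*Preservation of SSC.* Since $F^j(0)-\min F^j\le\Delta_0^j$, the distances from $0$ to the solution sets are bounded. If $u_j$ is a bounded sequence of minimizers, then $(u_j,-\nabla f^j(u_j))$ is admissible. Thus $[u_j]\in\mathcal W^\star$ and $F^\star=\lim_{\mathcal U}\min F^j$. This proves convergence of the gaps.

Let $x=[x_j]$ with $F(x)<\infty$, and put $y_j=\operatorname{prox}_{\gamma F^j}(x_j)$ and $y=[y_j]$. The values $F^j(y_j)-\min F^j$ are bounded, so they are eventually below $M_j$. Applying SSC, with $u_j$ the minimizer nearest to $y_j$, gives
$$F(x)-F^\star\ge F(y)-F^\star\ge\tfrac\beta2\operatorname{dist}(y,\mathcal W^\star)^2.$$
Finally, $y=\operatorname{prox}_{\gamma F}(x)\to x$ as $\gamma\to0$. ∎

### 3.2 Proof of Theorem 1

Let $\mathcal T$ be the set of functions $t(\sigma)=\Delta(\sigma)/\Delta_0$ arising from runs with $\Delta_0>0$ on $(\beta,\infty)$-SSC problems. Write $t_k$ for the value at a random word of length $k$. Lemma 1 gives $0\le t(\sigma)\le B^{|\sigma|}$. After centering and scaling to $\Delta_0=1$, Lemma 2 shows that $\mathcal T$ is closed under pointwise limits. It is therefore a compact metrizable space. If $t(\omega)>0$, the shifted function $S_\omega t=t(\omega\,\cdot)/t(\omega)$ belongs to $\mathcal T$. Otherwise put $S_\omega t=t$.

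*Convergence in expectation.* The open sets $\{t:\mathbb Et_k<1/2\}$ cover $\mathcal T$, so those with $k\le T$ cover it for some $T$. Put $a_k=\sup_{\mathcal T}\mathbb Et_k$. Conditioning on the state at the time of decrease gives
$$a_k\le\tfrac12\max_{1\le i\le T}a_{k-i}\quad(k\ge T),\qquad a_k\le B^T\quad(k\le T). \tag{11}$$
Induction yields $a_k\le2B^T2^{-k/T}$, which is (6) with $\alpha=1$.

*Almost sure convergence.* The covering argument is not enough here, since rare paths may grow by $B^T$. We use Kesten's theorem [19]: for a stationary real sequence $(X_i)$, we have $\liminf k^{-1}\sum_{i\le k}X_i>0$ almost surely on the event $\{\sum_{i\le k}X_i\to+\infty\}$.

We claim that for some $k$,
$$\mathbb E\log t_k\le-1\quad\text{for all }t\in\mathcal T, \tag{12}$$
where $\log0=-\infty$. Otherwise choose $t^{(k)}$ with $\mathbb E\log t^{(k)}_k>-1$ for each $k$. Let $\mu_k$ be the law of $t^{(k)}$ after $i$ random shifts, with $i$ uniform on $\{0,\dots,k-1\}$. The function $\varphi(t)=\mathbb E\log t_1$ is upper semicontinuous and bounded above. Telescoping gives $\int\varphi\,d\mu_k>-1/k$. A weak subsequential limit $\mu$ therefore satisfies
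$$\int\varphi\,d\mu\ge0. \tag{13}$$

In particular, $\mu$-almost every $t$ has $t(\omega)>0$ for all $\omega$. So the shifts are continuous $\mu$-almost everywhere. For every continuous $g$,
$$\Big|\int\big(\mathbb E_\omega g(S_\omega t)-g(t)\big)\,d\mu_k(t)\Big|\le\frac{2\|g\|_\infty}k.$$
Passing to the limit shows that $\mu$ is stationary under random shifts.

Draw $t$ from $\mu$, independently of the seeds. The sequence $X_i=\log(t_{i-1}/t_i)$ is stationary and bounded below. By (13), it is integrable and $\mathbb EX_1\le0$. By hypothesis, its partial sums $-\log t_k$ tend to $+\infty$ almost surely. Kesten's theorem and Birkhoff's ergodic theorem then give $\mathbb EX_1>0$. This contradiction proves (12).

Fix $k$ as in (12), and let $p_0$ be the smallest probability of a word of length $k$. Put
$$A=\frac{1+k\log B}{p_0},\qquad Y=\max\{\log t_k,-A\}.$$
If the truncation is active on some word, then $\mathbb EY\le-p_0A+k\log B=-1$. Otherwise (12) gives the same bound. Since $|Y|\le A$, the choice $\alpha=1/(2A^2)$ gives
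$$\mathbb Et_k^\alpha\le\mathbb Ee^{\alpha Y}\le1-\alpha+\alpha^2A^2=1-\alpha/2.$$
Iterating this bound and using Lemma 1 proves (6).

*Finite $M$.* Choose $T$ such that $\mathbb Et_T^\alpha\le1/4$ on $\mathcal T$. There is $\epsilon_0>0$ such that
$$\mathbb E\Delta_T^\alpha\le\tfrac12\Delta_0^\alpha$$
in every run on a $(\beta,M)$-SSC problem with $\Delta_0\le\epsilon_0M$. Indeed, counterexamples scaled to $\Delta_0=1$ would have $M\to\infty$, and Lemma 2 would produce $t\in\mathcal T$ with $\mathbb Et_T^\alpha\ge1/2$.

For each $j_0$, the sequence
$$2^j\Delta_{jT}^\alpha\,\mathbf 1\{\Delta_{iT}\le\epsilon_0M\text{ for }j_0\le i<j\},\qquad j\ge j_0,$$
is thus a nonnegative supermartingale, and is bounded almost surely. On $\{\Delta_k\to0\}$, the indicators all equal one for some $j_0$. Lemma 1 now gives the last claim, with $\rho_1=2^{-1/(\alpha T)}$. ∎

### 3.3 Proof of Theorem 2

*Part (a).* If no $T,c,\delta$ work, then for each $j$ there is a $(1/j)$-run with
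$$\mathbb EV_k>V_0-N_0^2/j\qquad(1\le k\le j).$$
Lemma 1 forces $N_0>0$. Center and scale so that $N_0=1$. Each expectation is a finite sum, so Lemma 2 gives an exact run with $N_0=1$ and $\mathbb EV_k\ge V_0$ for every $k$. This run stalls, a contradiction.

For the rest of the proof, $F^\star$ is finite. Applying (7) repeatedly gives stopping times $0=k_0<k_1<\cdots$ with $k_{j+1}-k_j\le T$ and
$$\mathbb E[\Delta_{k_{j+1}}\mid\text{seeds up to }k_j]\le\Delta_{k_j}-cN_{k_j}^2. \tag{14}$$
Summing gives $\sum_j\mathbb EN_{k_j}^2\le\Delta_0/c$. Lemma 1 bounds the residuals between these times and the increments of $\Delta_k$. Hence
$$\sum_{k\ge0}\mathbb EN_k^2\le C\Delta_0,\qquad \mathbb E\sup_{k\ge0}\Delta_k\le C\Delta_0. \tag{15}$$

Next let $R(x)=\sup\{\operatorname{dist}(y,\mathcal W^\star):F(y)\le F^\star+x\}$ for $x>0$. Moving $y$ towards its nearest minimizer shows, by convexity, that $R(x)/x$ is nonincreasing. At any state, either $N^2\ge\Delta$, or
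$$\Delta/2\le F(\hat w)-F^\star\le\|w-\hat w\|\operatorname{dist}(\hat w,\mathcal W^\star)\le N R(\Delta).$$
Therefore
$$N^2\ge\psi(\Delta),\qquad \psi(x)=\min\Big\{x,\ \frac{x^2}{4R(x)^2}\Big\}, \tag{16}$$
and $\psi$ is nondecreasing. On a $(\beta,M)$-SSC problem, $\psi(x)\ge x/(1+8/\beta)$ for $x\le M$.

*Part (b).* We may assume $c\le1/2$. By (7) and (16), the expected gap contracts by $1-c/(1+8/\beta)$ at some time in $\{1,\dots,T\}$. The recursion (11), with this factor in place of $1/2$, proves the claim.

*Part (c).* We use the variable drift argument [23]. The function
$$\Phi(x)=\int_0^x\frac{dy}{\psi(\max\{y,\epsilon\})}$$
is finite, nonnegative and concave. It has supergradient $1/\psi(x)$ at $x>\epsilon$. By (14) and (16), $\Phi(\Delta_{k_j})$ decreases by at least $c$ in conditional expectation as long as $\Delta_{k_j}>\epsilon$. Thus
$$\mathbb E\tau\le T\,\Phi(\Delta_0)/c.$$
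Under SSC, $\Phi(\Delta_0)\le(1+8/\beta)(1+\log(\Delta_0/\epsilon))$. If $R(\Delta_0)\le R$, then $\Phi(\Delta_0)\le1+\log(\Delta_0/\epsilon)+8R^2/\epsilon$. Applying (15) from time $\tau$ bounds the later gaps. ∎

### 3.4 Proof of Theorem 3

Let $u$ be the minimizer nearest to $w_0$, and define the corrected iterate
$$x=w-\eta P\big(z-KG(u)\big).$$
By (2), (4) and Lemma 1,
$$\|x-w\|\le C\sqrt\Delta,\qquad \|x'-x\|\le CN. \tag{17}$$

Consider one iteration in centered coordinates. Write $w'=w-\eta(v+g)$ with $g\in\partial r(w')$. Then $\|g\|\le CN$, and B1 gives
$$\mathbb E_\omega(x'-x)=-\eta\big(\nabla f(w)+\mathbb E_\omega g\big).$$
By (5), $f(w)\ge0$ and $r(w')\ge\langle w,w'\rangle\ge-CN^2$. Convexity therefore yields
$$\langle\nabla f(w),w-u\rangle\ge-f(u),\qquad \langle g,w-u\rangle\ge-r(u)-CN^2.$$
In these coordinates $-F(u)=\Delta-N^2/2$. Thus
$$\mathbb E_\omega\langle x'-x,w-u\rangle\le-\eta\Delta+CN^2,$$
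an inequality that does not depend on the centering. Together with (17) and Young's inequality, it gives
$$\mathbb E_\omega\|x'-u\|^2\le\|x-u\|^2-2\eta\Delta+CN\sqrt\Delta+CN^2\le\|x-u\|^2-\tfrac32\eta\Delta+C'N^2.$$
Sum this inequality and use (15). Since $\|x_0-u\|^2\le\frac32\|w_0-u\|^2+C\Delta_0$, we obtain (8). Applying (15) from time $j$ gives
$$\mathbb E\Delta_k\le C\,\mathbb E\Delta_j\qquad(j\le k), \tag{18}$$
and averaging over $j$ proves the $O(1/k)$ bound.

Under SSC, the triangle and Cauchy–Schwarz inequalities give $\operatorname{dist}(w,\mathcal W^\star)^2\le2(1+1/\beta)\Delta$. Put $\Sigma_k=\sum_{j\ge k}\mathbb E\Delta_j$. Applying (8) from time $k$ yields
$$\Sigma_k\le Q\,\mathbb E\Delta_k,\qquad Q=\frac2{\eta\beta}+C\ge1.$$
Hence $\Sigma_{k+1}\le(1-1/Q)\Sigma_k$ and $\Sigma_k\le Qe^{-k/Q}\Delta_0$. For $k\ge\lceil Q\rceil$, average (18) over the last $\lceil Q\rceil$ indices to obtain (9). For smaller $k$, use (18) with $j=0$. ∎

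## 4 Application to Prox-SVRG

The theorem in [1] assumes bounded iterates, an epoch length $m$ large in terms of the unknown $\beta$, and $\eta<1/(4L_P)$. Here $L_P=\max_iL_i/(np_i)$ for sampling probabilities $p_i$. The experiments in [1] use $m=n$ and $\eta=1/L_P$. We check that Theorem 2 covers this setting.

One epoch starts from $x_0=w$, returns $w'=\frac1m\sum_{t=1}^mx_t$, and uses
$$x_{t+1}=\operatorname{prox}_{\eta r}\Big(x_t-\eta\Big[\frac{\nabla f_{i_t}(x_t)-\nabla f_{i_t}(w)}{np_{i_t}}+\nabla f(w)\Big]\Big).$$

**Proposition 1.** *For every $m\ge1$ there is $\eta_m>1/L_P$ such that this method never stalls for $0<\eta<\eta_m$.*

**Proof.** First let $\eta\le1/L_P$ and $F(w)<\infty$. By (3), we may assume that $w=0$, $f_i(0)=r(0)=0$ and $\nabla f_i(0)=0$. Put $\phi_t=f_{i_t}/(np_{i_t})$. Then
$$x_{t+1}+\eta g_{t+1}=x_t-\eta\nabla\phi_t(x_t),\qquad g_{t+1}\in\partial r(x_{t+1}).$$
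Smoothness and convexity give $\langle\nabla\phi_t(x),x\rangle\ge\phi_t(x)+\|\nabla\phi_t(x)\|^2/(2L_P)$. Squaring the update therefore yields
$$\|x_{t+1}\|^2+2\eta\,r(x_{t+1})+\eta^2\|g_{t+1}\|^2\le\|x_t\|^2-2\eta\,\phi_t(x_t).$$
Sum over $t$ and take expectations. Using $f(x_0)=0$, $2\eta f(x_m)\le\|x_m\|^2$, $\eta g_1=-x_1$ and convexity of $F$, we get
$$\mathbb EF(w')\le F(w)-\frac{\|x_1-w\|^2}{2\eta m}.$$
The point $x_1$ has a subgradient of $F$ of norm at most $(1/\eta+L)\|x_1-w\|$. Nonexpansiveness of $\operatorname{prox}_{F/L}$ then gives $N\le C\|x_1-w\|$.

Now take any run with $N_0>0$. After one epoch, $F(w_k)$ is finite, and $V_k\le F(w_k)$. If $\mathbb EF(w_k)\to-\infty$, the run does not stall. Otherwise $a_k=(\mathbb EN_k^2)^{1/2}$ is square summable. So $\sum_{j\le k}a_j=O(\sqrt k)$ and $\liminf\sqrt k\,a_k=0$. Convexity and Lemma 1 give
$$\mathbb EV_k\le F(\hat w_0)+L\,\mathbb E\big[N_k\|\hat w_k-\hat w_0\|\big]+\tfrac L2a_k^2\le F(\hat w_0)+Ca_k\sum_{j\le k}a_j.$$
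Thus $\liminf\mathbb EV_k\le F(\hat w_0)<V_0$.

Finally, we use the resolvent bound
$$\|\operatorname{prox}_{\eta'r}(y)-\operatorname{prox}_{\eta r}(y)\|\le|1-\eta'/\eta|\,\|y-\operatorname{prox}_{\eta r}(y)\|.$$
On centered data, changing $\eta=1/L_P$ to a nearby $\eta'$ changes the output of an epoch by $O(|\eta'-\eta|N)$. For $\eta'$ close enough, every run with step $\eta'$ is a $\delta$-run with step $\eta$. It satisfies (7), so it does not stall. ∎

## 5 Conclusion

We have shown that variance-reduced methods satisfying a closedness condition need no separate proof of linear convergence under the SSC inequality. Convergence on SSC problems implies a linear rate. Convergence in expectation on all convex problems implies sufficient descent, tolerance of relative errors, and a dependence on the condition number no worse than that of gradient descent. Two questions remain open. The first is whether the hypothesis of Theorem 2 can be restricted to problems with minimizers. The second is which qualitative property of a family of methods forces the additive constant in Theorem 3 to be $O(n)$.
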